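# On Separation and the Best Localization Radius under Arbitrary Output Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** System level synthesis localizes disturbances in a linear network by means of linear controllers with sparse closed-loop maps. We compare it with all causal output-feedback controllers, including nonlinear, time-varying and centralized ones. Let $r$ be the smallest radius for which some controller bounds the state and input of every subsystem, with finite gain, by the disturbances within $r$ hops. We prove that the localized state-feedback and Kalman filter problems are feasible at radius $r$, so that separation gives a linear controller of radius at most $2r+1$. On general graphs with nearest-neighbor dynamics, sensing and actuation, this bound is exact: for every $r\ge1$ there is a network where a median controller attains $r$ and every linear controller needs $2r+1$. In the same class, a radius of at most $2r+1$ can be certified in polynomial time, whereas certifying at most $2r$ is NP-hard.

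## I. INTRODUCTION

A basic goal in the control of large networks is to keep the effect of a disturbance close to where it enters. System Level Synthesis (SLS) makes this goal convex by imposing sparsity on linear closed-loop maps [1], [2]. The state-feedback problem then splits into local problems [3], [4], and so does its dual, the localized Kalman filter [5].

Output feedback does not split in this way. Kjellqvist and Yu [6] therefore solve the two infinite-horizon problems at a radius $d$ and combine the solutions through a separation formula from [1]. Their controller is computed locally and without iteration. It is suboptimal, however, and its guaranteed radius is roughly twice $d$.

This design restricts the controller three times: it must be linear, its responses must be exactly sparse, and it must be separated. We ask how much locality these restrictions give away. In particular, when the local problems of [6] are infeasible, could a controller of another kind succeed?

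Existing results do not answer this question. Near-optimality theorems for local control [7], [8] concern the quadratic cost of state feedback. Nonlinear controllers cannot improve a single induced $\ell_2$ norm [9], but they can improve an induced $\ell_\infty$ norm [10], and the cost of SLS under state and input constraints [11]. Disturbance decoupling by measurement feedback [12]–[14] protects one set of outputs from one set of disturbances, whereas localization protects each subsystem from a different set. Our notion of radius is closest in spirit to fault containment in distributed computing [15].

**Contribution.** For a finite discrete-time linear network, let $r_\star$ be the best radius over all causal controllers, in the finite-gain sense of Definition 2. We prove three results.

(1) The state-feedback and Kalman filter SLS problems are feasible at radius $r_\star$. Separation therefore achieves radius at most $2r_\star+1$. For $\ell_2$ gains, the two factors can be chosen so that the resulting gain is at most quadratic in the original one. The constant depends only on neighborhood size and coupling strength. The argument also covers delay constraints and exponential spatial decay.

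(2) The loss comes from linearity itself. For each $d\ge1$ there is a network with $r_\star=d$ on which every linear controller needs radius $2d+1$. The ratio also approaches two on square grids with at most eight states per node.

(3) For each fixed $d\ge1$, distinguishing $r_\star=d$ from $r_\star=2d+1$ is NP-hard when degrees and subsystem dimensions are unrestricted. The local SLS tests distinguish $r_\star\le d$ from $r_\star\ge2d+2$ in polynomial time. Unless P = NP, separation thus gives the best worst-case radius guarantee of any efficient method.

The lower bounds $2d+1$ allow sensors and actuators to reach adjacent nodes. They become $2d$ if each is confined to its own node.

**Paper Structure.** Section II recalls SLS and defines the radii. Section III extracts linear state-feedback and filter responses from an arbitrary controller, and Section IV recombines them. Section V proves the two lower bounds. Section VI gives the example on the grid.

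**Notation.** Signals are indexed by $t\ge0$ and vanish at negative times. We write $\zeta=1/z$ for the unit delay. The space $\mathbb R\mathcal H_\infty$ consists of the real rational matrices with no pole in $|\zeta|\le1$, and its norm is $\|\cdot\|_\infty$. The coefficient of $\zeta^k$ in $\mathbf\Phi$ is $\Phi[k]$. The Euclidean norm is $|\cdot|$. An exponent $p\in[1,\infty]$ is fixed throughout, and $\|f\|_T$ is the $\ell_p$ norm of $(|f(0)|,\dots,|f(T)|)$, taken to be zero if $T<0$. Results hold for every $p$ unless we specify $p=2$.

## II. PRELIMINARIES

We consider $N$ subsystems on a connected undirected graph $\mathcal G$, with joint dynamics

$$
x(t+1)=Ax(t)+Bu(t)+w(t),\qquad y(t)=Cx(t)+v(t),\qquad x(0)=0. \tag{1}
$$

Let $\operatorname{dist}$ be the graph distance and $\mathcal N^d(i)=\{j:\operatorname{dist}(i,j)\le d\}$. The blocks $A_{ij},B_{ij},C_{ij}$ vanish unless $j\in\mathcal N^1(i)$. In [6], $C$ is block diagonal, and we indicate where this matters. Every node has a state, but a node need not have an input or a measurement. We put $\xi_i=(x_i,u_i)$ and $\delta_j=(w_j,v_j)$. The matrix $E_j$ embeds the state of node $j$ in the global state.

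### A. System Level Synthesis

We use the following known facts.

**Theorem 1** ([1], [2]).

(a) Suppose that $\mathbf\Phi\in\frac1z\mathbb R\mathcal H_\infty$ satisfies

$$
\begin{bmatrix}zI-A&-B\end{bmatrix}\mathbf\Phi=\begin{bmatrix}I&0\end{bmatrix},\qquad
\mathbf\Phi\begin{bmatrix}zI-A\\-C\end{bmatrix}=\begin{bmatrix}I\\0\end{bmatrix}. \tag{2}
$$

Then $\mathbf\Phi$ is the map from $(w,v)$ to $(x,u)$ under an internally stabilizing linear time-invariant (LTI) controller. The filters that implement this controller inherit the block sparsity of $\mathbf\Phi$.

(b) Suppose that $\mathbf\Phi^{\rm SF},\mathbf\Phi^{\rm KF}\in\frac1z\mathbb R\mathcal H_\infty$ satisfy

$$
\begin{bmatrix}zI-A&-B\end{bmatrix}\mathbf\Phi^{\rm SF}=I, \tag{SF}
$$

$$
\mathbf\Phi^{\rm KF}\begin{bmatrix}zI-A\\-C\end{bmatrix}=I. \tag{KF}
$$

Then the following matrix lies in $\frac1z\mathbb R\mathcal H_\infty$ and satisfies (2):

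$$
\mathbf\Phi=\begin{bmatrix}\mathbf\Phi^{\rm SF}&0\end{bmatrix}+\begin{bmatrix}\mathbf\Phi^{\rm KF}\\0\end{bmatrix}-\mathbf\Phi^{\rm SF}(zI-A)\mathbf\Phi^{\rm KF}. \tag{3}
$$

(c) If $C=I$ and $v\equiv0$, every solution of (SF) in $\frac1z\mathbb R\mathcal H_\infty$ is the map from $w$ to $(x,u)$ under an internally stabilizing LTI controller.

We call a controller obtained from (3) *separated*. Solutions of (2), (SF) and (KF) are always taken in $\frac1z\mathbb R\mathcal H_\infty$. A subscript $ij$ selects the block from the signals of node $j$ to those of node $i$. A transfer matrix is *$d$-localized* if its $ij$ block vanishes whenever $\operatorname{dist}(i,j)>d$.

### B. System-level Constraints for Arbitrary Controllers

A *controller* is any sequence of maps $u(t)=\kappa_t(y(0),\dots,y(t))$. We assume neither continuity nor limits on memory or communication. A controller is *linear* if each $\kappa_t$ is linear.

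**Definition 1** (Profile). Let $\Gamma_{ij}\ge0$ be real numbers and $\tau_{ij}\ge0$ integers. A controller *meets the profile* $(\Gamma,\tau)$ if there is $\beta\ge0$ such that

$$
\|\xi_i\|_T\le\beta+\sum_j\Gamma_{ij}\|\delta_j\|_{T-\tau_{ij}} \tag{4}
$$

for all nodes $i$, horizons $T$ and disturbances $\delta$.

**Definition 2** (Containment). A controller is *$d$-containing with gain $\gamma$* if there is $\beta\ge0$ such that

$$
\|\xi_i\|_T\le\beta+\gamma\sum_{j\in\mathcal N^d(i)}\|\delta_j\|_T\qquad\text{for all } i,T,\delta .
$$

It is *$d$-containing* if this holds for some finite $\gamma$.

Each node thus has a guarantee that holds however large the disturbances beyond distance $d$ may be. A stable LTI closed loop is $d$-containing exactly when it is $d$-localized. For a nonlinear controller, $\xi_i$ may still depend on remote disturbances, since only its size is constrained.

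### C. Three Localization Radii

We compare the following quantities, each equal to $\infty$ if no $d$ qualifies.

- $r_\star$ is the least $d$ for which some controller is $d$-containing.
- $r_{\rm lin}$ is the least $d$ for which (2) has a $d$-localized solution.
- $d_{\rm sep}$ is the least $d$ for which both (SF) and (KF) have $d$-localized solutions.

Theorem 1(a) gives $r_\star\le r_{\rm lin}$. The last quantity is determined by local tests. Block column $j$ of a $d$-localized solution of (SF) involves only the columns of $A,B$ belonging to $\mathcal N^d(j)$. Block row $i$ in (KF) involves only the rows of $A,C$ belonging to $\mathcal N^d(i)$.

## III. FROM ARBITRARY CONTROLLERS TO SLS

Fix a controller that meets a profile $(\Gamma,\tau)$. Section V shows that there need not be a linear controller that meets the same profile. Nevertheless, we can extract linear solutions of (SF) and (KF) separately, one block column or row at a time.

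Choose weights $\theta_{ij}\ge0$ whose row and column sums are at most one, with $\theta_{ij}>0$ whenever $\Gamma_{ij}>0$. The choice $\theta_{ij}=1/N$ is always available. For $\Gamma_{ij}>0$, put

$$
c_{ij}=\Gamma_{ij}/\sqrt{\theta_{ij}},\qquad \sigma_{ij}=\max\{\tau_{ij},1\}.
$$

### A. A Division Lemma

For a polynomial matrix $P(\zeta)$, let $P_T$ be the block lower triangular Toeplitz matrix by which $P$ acts on signals over $[0,T]$. We use Leech's theorem [16] in the following form. If $P,b$ are polynomial matrices and

$$
|(b_T)^{\mathsf T}\eta|\le c\,|(P_T)^{\mathsf T}\eta|\qquad\text{for all }T\text{ and }\eta, \tag{5}
$$

then $P\varphi=b$ has a solution that is analytic in $|\zeta|<1$ with norm at most $c$. Condition (5) is the usual inequality $\mathcal T_b\mathcal T_b^*\preceq c^2\mathcal T_P\mathcal T_P^*$ between multiplication operators on $\mathcal H_2$, tested on the dense set of polynomials. For real data, taking real parts of the Taylor coefficients gives a real solution with the same bound.

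**Lemma 1.** Let $P,b$ be real polynomial matrices in $\zeta$, and let $c>0$.

(a) Suppose that for every $T$ and every signal $\omega$ there is a signal $f$ with $Pf=b\omega$ on $[0,T]$ and $\|f\|_T\le c\|\omega\|_T$. Then $P\varphi=b$ for some $\varphi\in\mathbb R\mathcal H_\infty$.

(b) Suppose that $\|bs\|_T\le c\|Ps\|_T$ for every $T$ and every signal $s$. Then $\psi P=b$ for some $\psi\in\mathbb R\mathcal H_\infty$.

If $p=2$ and $\varepsilon>0$, the solution in either case can be chosen with norm at most $(1+\varepsilon)c$.

*Proof.* Take a Smith form $P=UDV$. Here $U,V$ and their inverses are polynomial, and the only nonzero entries of $D$ are its first $\rho$ diagonal entries $q_1,\dots,q_\rho$. Let $m_k$ be the order of vanishing of $q_k$ at $\zeta=0$.

We use two elementary facts. A polynomial matrix is bounded in $\|\cdot\|_T$, uniformly in $T$. A causal rational filter that is bounded on $\ell_p$ belongs to $\mathbb R\mathcal H_\infty$, because its impulse response tends to zero if $p<\infty$ and is summable if $p=\infty$.

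*Part (a).* Let $b'_k$ be row $k$ of $U^{-1}b$, and put $f'=Vf$. On $[0,T]$ we have $q_kf'_k=b'_k\omega$ for $k\le\rho$, and $b'_k\omega=0$ for $k>\rho$. Since $T$ and $\omega$ are arbitrary, $b'_k=0$ for $k>\rho$.

For $k\le\rho$, the signal $b'_k\omega$ always vanishes before time $m_k$. Hence $\zeta^{m_k}$ divides $b'_k$, and $g_k=b'_k/q_k$ is causal. Moreover $f'_k=g_k\omega$ on $[0,T-m_k]$. It follows that $\|g_k\omega\|_{T-m_k}\le c'\|\omega\|_T$, with $c'$ independent of $T$ and $\omega$. Thus $g_k\in\mathbb R\mathcal H_\infty$. Stacking these rows into $g$ gives the solution $\varphi_0=V^{-1}\begin{bmatrix}g\\0\end{bmatrix}$.

*Part (b).* Now let $b'_k$ be column $k$ of $bV^{-1}$. Choose $s$ so that $Vs$ has a scalar signal $h$ in position $k$ and zeros elsewhere. This gives $\|b'_kh\|_T\le c'\|q_kh\|_T$, where $q_k=0$ for $k>\rho$. So $b'_k=0$ for $k>\rho$.

For $k\le\rho$, taking $T=m_k-1$ shows that $g_k=b'_k/q_k$ is causal. Taking $h=(\zeta^{m_k}/q_k)\omega$ shows that $g_k$ is bounded on $\ell_p$. With $g$ formed from these columns, $\begin{bmatrix}g&0\end{bmatrix}U^{-1}$ is a solution.

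*The norm bound.* Let $p=2$. In case (a),

$$
\langle\eta,b_T\omega\rangle=\langle (P_T)^{\mathsf T}\eta,f\rangle\le c\,|(P_T)^{\mathsf T}\eta|\,\|\omega\|_T ,
$$

which gives (5). In case (b), the matrix $((P^{\mathsf T})_T)^{\mathsf T}$ is $P_T$ with the order of time reversed in both its input and its output. The same holds for $b$. The hypothesis is therefore (5) for the pair $P^{\mathsf T},b^{\mathsf T}$, and it suffices to finish case (a).

Leech's theorem gives an analytic solution $\varphi$ of norm at most $c$. The first $\rho$ rows of $V\varphi$ must equal $g$. Hence $\varphi=\varphi_0+MQ$, where $M$ consists of the remaining columns of $V^{-1}$, $PM=0$, and $Q$ is bounded and analytic. For $0<a<1$, the function $\varphi_0(\zeta)+M(\zeta)Q(a\zeta)$ is also a solution. Its difference from $\varphi(a\zeta)$ is

$$
\varphi_0(\zeta)-\varphi_0(a\zeta)+\big(M(\zeta)-M(a\zeta)\big)Q(a\zeta),
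$$

which tends to zero uniformly on the closed disc as $a\uparrow1$. Fix $a$ close to one and replace $Q(a\zeta)$ by a sufficiently long Taylor polynomial. The result is a rational solution of norm at most $(1+\varepsilon)c$. ∎

### B. Derivation of the State-feedback Columns

Fix a node $j$, a horizon $T$ and a signal $\omega$. Apply $w=\lambda E_j\omega$ and $v=0$, and call the response $\xi^\lambda$. By (4), the restriction of $\xi^\lambda/\lambda$ to $[0,T]$ stays bounded as $\lambda\to\infty$. Let $\xi=(x,u)$ be a subsequential limit. Since the plant is linear,

$$
(I-\zeta A)x-\zeta Bu=\zeta E_j\omega\quad\text{on }[0,T]. \tag{6}
$$

The bias disappears in the limit, so

$$
\|\xi_i\|_t\le\Gamma_{ij}\|\omega\|_{t-\tau_{ij}}\qquad\text{for all } i \text{ and } t\le T. \tag{7}
$$

Also $\xi(0)=0$, because $x^\lambda(0)=0$ and $u^\lambda(0)=\kappa_0(0)$ does not depend on $\lambda$.

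Thus $\xi_i=0$ if $\Gamma_{ij}=0$, and otherwise $\xi_i$ vanishes before time $\sigma_{ij}$. In the latter case, write $\xi_i=c_{ij}\zeta^{\sigma_{ij}}f_i$ on $[0,T]$, with $f_i(t)=0$ for $t>T-\sigma_{ij}$. Substitution turns (6) into $Pf=\zeta E_j\omega$. The polynomial matrix $P$ does not depend on $T$ or $\omega$.

By (7), $\|f_i\|_T\le\sqrt{\theta_{ij}}\|\omega\|_T$. Lemma 1(a) therefore applies with $c=N$. If $p=2$, it applies with $c=1$, since $\sum_i\theta_{ij}\le1$. Let $\varphi$ be the resulting solution and set

$$
\mathbf\Phi^{\rm SF}_{ij}=c_{ij}\zeta^{\sigma_{ij}}\varphi_i\quad\text{if }\Gamma_{ij}>0,\qquad \mathbf\Phi^{\rm SF}_{ij}=0\quad\text{otherwise}. \tag{8}
$$

Multiplying $P\varphi=\zeta E_j$ by $z$ gives block column $j$ of (SF).

### C. Derivation of the Kalman Filter Rows

For the rows we use disturbances that the controller cannot see. Fix a node $i$, a horizon $T$ and a signal $s$ with values in the global state space. Define $\delta=(w,v)$ by

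$$
w=(I-\zeta A)s,\qquad v=-\zeta Cs\qquad\text{on }[0,T],
$$

and let $\delta$ vanish after time $T$.

Let $(x^0,u^0,y^0)$ be the response to zero disturbance. The response to $\lambda\delta$ satisfies

$$
x(t)=x^0(t)+\lambda s(t-1)\qquad\text{for }t\le T+1. \tag{9}
$$

Indeed, suppose (9) holds up to a time $t\le T$. The sensor noise cancels the extra term in the measurement, so $y=y^0$ on $[0,t]$ and hence $u(t)=u^0(t)$. Equation (1) then gives (9) at time $t+1$.

Apply (4) at horizon $T+1$, divide by $\lambda$, and let $\lambda\to\infty$. Since $\delta(T+1)=0$, we obtain

$$
\|E_i^{\mathsf T}s\|_T\le\sum_{j:\,\Gamma_{ij}>0}\Gamma_{ij}\|\zeta^{\sigma_{ij}-1}Z_js\|_T, \tag{10}
$$

where $Z_j$ consists of the rows of $\begin{bmatrix}I-\zeta A\\-\zeta C\end{bmatrix}$ that belong to node $j$.

Let $P$ now be the stack of the matrices $c_{ij}\zeta^{\sigma_{ij}-1}Z_j$. The right side of (10) is $\sum_j\sqrt{\theta_{ij}}\|(Ps)_j\|_T$, which is at most $N\|Ps\|_T$. If $p=2$, it is at most $\|Ps\|_T$ by the Cauchy–Schwarz inequality. Lemma 1(b) gives $\psi P=E_i^{\mathsf T}$. Set

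$$
\mathbf\Phi^{\rm KF}_{ij}=c_{ij}\zeta^{\sigma_{ij}}\psi_j\quad\text{if }\Gamma_{ij}>0,\qquad \mathbf\Phi^{\rm KF}_{ij}=0\quad\text{otherwise}. \tag{11}
$$

Then $\sum_j\mathbf\Phi^{\rm KF}_{ij}\,zZ_j=E_i^{\mathsf T}$, which is block row $i$ of (KF).

The next theorem collects the two derivations.

**Theorem 2.** Suppose some controller meets the profile $(\Gamma,\tau)$. Then (SF) and (KF) have solutions whose $ij$ blocks vanish if $\Gamma_{ij}=0$ and belong to $z^{-\sigma_{ij}}\mathbb R\mathcal H_\infty$ otherwise. If $p=2$, then for any weights $\theta$ as above and any $\varepsilon>0$, the solutions can also be chosen so that

$$
\|\mathbf\Phi^{\rm SF}_{ij}\|_\infty,\ \|\mathbf\Phi^{\rm KF}_{ij}\|_\infty\le(1+\varepsilon)\,\Gamma_{ij}/\sqrt{\theta_{ij}}\qquad\text{whenever }\Gamma_{ij}>0 .
$$

*Proof.* Assemble the columns (8) and the rows (11). For $p=2$, Lemma 1 was applied with $c=1$, so every block of $\varphi$ and $\psi$ has norm at most $1+\varepsilon$. ∎

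Column $j$ used only disturbances at node $j$, and row $i$ used only the guarantee for node $i$. Theorem 2 therefore remains true if a different controller meets each of these $2N$ requirements.

## IV. A SEPARATION PRINCIPLE FOR THE LOCALIZATION RADIUS

We now recombine the two solutions through (3). Let

$$
\alpha=\max_k\sum_l\|A_{kl}\|,\qquad \nu_d=\max_i\#\mathcal N^d(i).
$$

**Theorem 3.** Every network (1) satisfies

$$
d_{\rm sep}\le r_\star\le r_{\rm lin}\le2d_{\rm sep}+1. \tag{12}
$$

In particular, if any controller is $d$-containing, then some separated LTI controller is $(2d+1)$-localized. If $p=2$ and the first controller has gain $\gamma$, the second can be chosen with zero bias and gain at most

$$
(4+\alpha)\,\nu_d^2\,\gamma^2. \tag{13}
$$

*Proof.* A $d$-containing controller meets the profile with $\tau=0$, $\Gamma_{ij}=\gamma$ for $j\in\mathcal N^d(i)$, and $\Gamma_{ij}=0$ otherwise. Theorem 2 gives $d$-localized solutions of (SF) and (KF). Hence $d_{\rm sep}\le r_\star$.

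The matrix $zI-A$ is $1$-localized. Thus (3) is $(2d+1)$-localized whenever its two factors are $d$-localized, which is essentially the count in [6, Theorem 5]. This completes (12).

For (13), take $\theta_{ij}=1/\nu_d$ on $\mathcal N^d(i)$ and zero elsewhere. All blocks of both factors then have norm at most $g=(1+\varepsilon)\gamma\sqrt{\nu_d}$. By (3),

$$
\|\mathbf\Phi_{ij}\|_\infty\le2g+\nu_d(1+\alpha)g^2 .
$$

A large impulse in $w_i(0)$ appears in $x_i(1)$ whatever the controller does, so $\gamma\ge1$. The bound is therefore at most $(1+\varepsilon)^2(3+\alpha)\nu_d^2\gamma^2$. Choose $\varepsilon$ small. ∎

The bound (13) does not involve $N$, and it also controls the LQG performance. Under white noise with covariance at most $I$, the mean square of $\xi_i$ is at most the square of (13) times the number of scalar noise channels in $\mathcal N^{2d+1}(i)$.

The radius bound holds for any $d$-localized factors, including $\mathcal H_2$-optimal ones. The gain bound is proved for the factors of Theorem 2.

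**Corollary 1.**

(a) *State feedback.* If $C=I$ and only disturbances with $v\equiv0$ are admitted, the best containment radius over all controllers equals the least radius at which (SF) is feasible.

(b) *Delays.* Suppose a controller meets a profile with $\Gamma_{ij}=0$ for $\operatorname{dist}(i,j)>d$ and $\tau_{ij}=\operatorname{dist}(i,j)+h$, where $h\in\{0,1\}$. Then (SF) and (KF) have $d$-localized solutions with these delays. Their combination (3) is $(2d+1)$-localized, and $\Phi_{ij}[k]=0$ for $k<\operatorname{dist}(i,j)+2h-1$.

(c) *Exponential decay.* Let $p=2$, and suppose every sphere of radius $\ell$ in $\mathcal G$ has at most $K(1+\ell)^D$ nodes. Suppose a controller meets the profile $\Gamma_{ij}=\gamma e^{-\mu\operatorname{dist}(i,j)}$, $\tau=0$. Then for each $\mu'\in(0,\mu)$, a separated controller achieves $\|\mathbf\Phi_{ij}\|_\infty\le\gamma'e^{-\mu'\operatorname{dist}(i,j)}$. The constant $\gamma'$ depends only on $\gamma,\mu,\mu',K,D,\alpha$.

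*Proof.* (a) Section III-B uses only $v=0$. The converse is Theorem 1(c).

(b) Apply Theorem 2. Each product $\mathbf\Phi^{\rm SF}_{ik}\,z\,\mathbf\Phi^{\rm KF}_{kj}$ has delay at least $\operatorname{dist}(i,j)+2h-1$, by the triangle inequality. The same holds for each product $\mathbf\Phi^{\rm SF}_{ik}A_{kl}\mathbf\Phi^{\rm KF}_{lj}$, since $\operatorname{dist}(k,l)\le1$. The first two terms of (3) have delay at least $\operatorname{dist}(i,j)+h$.

(c) Take $\theta_{ij}=[2K(1+\operatorname{dist}(i,j))^{D+2}]^{-1}$ and $\mu''=(\mu+\mu')/2$. By Theorem 2, the blocks of both factors are bounded by $ge^{-\mu''\operatorname{dist}(i,j)}$, where $g$ depends only on the listed constants. The $ij$ block of the product in (3) is then bounded by

$$
g^2(1+\alpha)\,e^{\mu'}e^{-\mu'\operatorname{dist}(i,j)}\sum_ke^{-(\mu''-\mu')\operatorname{dist}(i,k)} .
$$

The growth assumption bounds the last sum. ∎

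When $\mathcal G$, with its self-loops, is the sparsity pattern of $A$, the case $h=0$ of (b) is the $d$-delayed localization constraint of [6]. For $h=1$, separation preserves the delays exactly. Part (c) shows that on graphs of polynomial growth, linear controllers approach every spatial decay rate that any controller attains.

## V. LIMITS OF LINEAR AND OF EFFICIENT DESIGN

Both lower bounds use one family of networks.

### A. Relay Networks

Fix $d\ge1$ and finitely many *channels* $k$, each with matrices $H_k,G_k,F_k$. Channel $k$ has an inbound line of nodes $\mathsf I_k^d,\dots,\mathsf I_k^0$ and an outbound line $\mathsf O_k^0,\dots,\mathsf O_k^d$. The only measurement is at a node $\mathsf S$, and the only input is at a node $\mathsf U$.

Write $a_k$ for the line state at $\mathsf I_k^0$, and define

$$
y=\sum_kH_ka_k+v,\qquad e_k=G_ka_k+F_ku. \tag{14}
$$

The lines are shift registers. Omitting the additive disturbance that each state receives, their updates are

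$$
x_{\mathsf I_k^d}^+=0,\qquad x_{\mathsf I_k^h}^+=x_{\mathsf I_k^{h+1}},\qquad x_{\mathsf O_k^0}^+=e_k,\qquad x_{\mathsf O_k^{h+1}}^+=x_{\mathsf O_k^h}\qquad(0\le h<d).
$$

The graph has edges between consecutive nodes of each line, together with the edges $\mathsf I_k^0\mathsf O_k^0$, $\mathsf I_k^0\mathsf S$ and $\mathsf U\mathsf O_k^0$. We also add a *bridge*, meaning a new path of exactly $d$ edges, between each of the following pairs:

- an inbound node and an outbound node of different channels;
- $\mathsf S$ and any outbound node;
- $\mathsf U$ and any inbound node;
- $\mathsf S$ and $\mathsf U$.

Finally, every node receives two auxiliary scalar states, with updates $\chi_i^+=0$ and $\tilde\chi_i^+=\sum_{j\in\mathcal N^1(i)}\chi_j$, again plus disturbances. Their purpose is to make $\mathcal G$ exactly the block pattern of $A$. They are neither measured nor actuated, and their response is $1$-localized under every controller. We ignore them from now on.

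In *experiment $(k,a)$*, the only nonzero disturbance is an impulse of value $a$ at time zero in the line state of $\mathsf I_k^d$. The measurement is then $H_ka$ at time $d+1$ and zero at all other times, whatever the controller.

**Lemma 2.** Every relay network has the following properties.

(a) $d\le r_\star\le r_{\rm lin}\le2d+1$.

(b) A static law $u=\kappa(y)$ is $d$-containing if, for some $c$, all $k$ and all values of the $a_j$ and $v$,

$$
|\kappa(y)|\le c|y|,\qquad |e_k|\le c\Big(|v|+\sum_{j\ne k}|a_j|\Big). \tag{15}
$$

(c) If a controller is $2d$-containing with bias $\beta$, then $|G_ka+F_ku(d+1)|\le\beta$ in every experiment $(k,a)$.

*Proof.* We first check that the bridges do not shorten a channel. Fix $k$ and assign levels as follows:

- $d-h$ to $\mathsf I_k^h$, and $d+1+h$ to $\mathsf O_k^h$;
- $d+1$ to $\mathsf S$ and to the other inbound lines;
- $d$ to $\mathsf U$ and to the other outbound lines.

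Levels differ by at most one across an ordinary edge and by at most $d$ across a bridge. So the distance between two of these nodes is at least their difference in level. Hence

$$
\operatorname{dist}(\mathsf I_k^d,\mathsf I_k^0)=d,\qquad \operatorname{dist}(\mathsf I_k^d,\mathsf O_k^d)=2d+1.
$$

(a) No input can stop a disturbance at $\mathsf I_k^d$ from reaching $\mathsf I_k^0$, so $r_\star\ge d$. The matrix $A$ is nilpotent, and with $u=0$ each line disturbance stays in its channel. So $r_{\rm lin}\le2d+1$.

(b) An inbound state is a sum of delayed disturbances on its own line. The input is bounded by $v$ and the inbound disturbances, all of which enter within distance $d$ of $\mathsf U$. The state at $\mathsf O_k^h$ is a delayed copy of $e_k$ plus delayed disturbances on its own line. By (15), $e_k$ is bounded by disturbances at $\mathsf S$ and on the other inbound lines. These enter within distance $d$ of $\mathsf O_k^h$. All these bounds are pointwise in time and involve finitely many delays, so they imply the bounds in $\|\cdot\|_T$.

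(c) In the experiment, all disturbances within distance $2d$ of $\mathsf O_k^d$ vanish. The line state of this node at time $2d+2$ equals $e_k(d+1)$. ∎

### B. A Median Controller

Take three scalar channels, a scalar input, and

$$
y=\begin{bmatrix}a_1-a_3\\a_2-a_3\end{bmatrix}+v,\qquad e_k=a_k+u. \tag{16}
$$

If only one channel carries a large signal, the input must cancel it. If two do, every outbound node is near a large disturbance and is allowed to be large. Voting can tell these cases apart, as it does in fault-tolerant computation [17] and secure estimation [18]. We use

$$
u=3\operatorname{median}(y_1,y_2,0)-y_1-y_2. \tag{17}
$$

**Theorem 4.** For every $d\ge1$, the relay network (16) has $r_\star=d$ and $r_{\rm lin}=2d+1$. The controller (17) attains $r_\star$. No linear controller, even a time-varying one, is $2d$-containing.

*Proof.* Put $\tilde a=(a_1+v_1,\ a_2+v_2,\ a_3)$. Then $(y_1,y_2,0)=\tilde a-\tilde a_3(1,1,1)$, so $u=3\operatorname{median}(\tilde a)-\sum_j\tilde a_j$. Consequently,

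$$
e_k=(a_k-\tilde a_k)+3\operatorname{median}(\tilde a)-\sum_{j\ne k}\tilde a_j .
$$

The median of three numbers lies between any two of them. Therefore $|e_k|\le|v|+4\sum_{j\ne k}|\tilde a_j|$, and (15) holds. Lemma 2(a) and (b) give $r_\star=d$.

Now consider a linear controller. There is a row vector $L$ such that $u(d+1)=\lambda LH_k$ in experiment $(k,\lambda)$. Since $H_1+H_2+H_3=0$, the three values $\lambda+\lambda LH_k$ sum to $3\lambda$. One of them has magnitude at least $\lambda$. For large $\lambda$ this violates Lemma 2(c). ∎

The obstruction is not a matter of imperfect cancellation. In at least one channel, every linear controller lets an impulse travel $2d+1$ hops with no attenuation.

### C. Complexity of the Optimal Radius

Here a network is given by its graph and by matrices with rational entries.

**Theorem 5.**

(a) The number $d_{\rm sep}$ can be computed in polynomial time. Hence so can a bound $R$ with $r_\star\le R\le2r_\star+1$.

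(b) For every fixed $d\ge1$, it is NP-hard to distinguish networks with $r_\star=2d+1$ from networks with $r_\star=d$, even when $A$ is nilpotent. Hence, unless P = NP, no polynomial-time algorithm always returns a bound $R$ with $r_\star\le R\le2r_\star$.

*Proof.* (a) For each $d\le N-1$, every $d$-localized block column of (SF) is a polynomial equation $P\varphi=b$ over $\mathbb R\mathcal H_\infty$. So is every transposed block row of (KF). In the notation of Lemma 1, such an equation is solvable exactly when $b'_k=0$ for $k>\rho$ and $b'_k/q_k$ has no pole in the closed unit disc for $k\le\rho$. The Smith form over $\mathbb Q[\zeta]$ and its multipliers can be computed in polynomial time [19]. After reduction to lowest terms, the pole condition is a Schur–Cohn test. By (12), $R=2d_{\rm sep}+1$ is a bound of the stated kind.

(b) Take a 3-CNF formula with variables $X_1,\dots,X_n$ and $m$ clauses. Let $y=(y_0,\dots,y_n)$, and let $u$ have one entry $u_c$ for each clause $c$. To each literal $\ell$ associate a linear form:

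$$
L_\ell(y)=y_0-y_i\quad\text{if }\ell=X_i,\qquad L_\ell(y)=y_i\quad\text{if }\ell=\neg X_i .
$$

Build a relay network with $2n+1$ channels.

- For each literal $\ell$, the columns of $H_\ell$ are a basis of $\ker L_\ell$ with entries in $\{0,1\}$. We set $G_\ell=0$ and let $F_\ell$ be the diagonal projection onto the clauses that contain $\ell$.
- In one further channel, labeled $0$, we set $H_0=I$. Its output $e_0$ is the first entry of $a_0$ minus $\sum_cu_c$.

The construction has polynomial size.

*Suppose the formula is unsatisfiable.* Let $\mu_c(y)=\min_{\ell\in c}|L_\ell(y)|$. Given $y$, declare $X_i$ true if and only if $|y_0-y_i|\le|y_i|$. Every false literal then has $|L_\ell(y)|\ge|y_0|/2$. Some clause consists only of false literals, so $\sum_c\mu_c(y)\ge|y_0|/2$. Define

$$
u_c=y_0\,\frac{\mu_c(y)}{\sum_{c'}\mu_{c'}(y)},
$$

with $u=0$ if the denominator vanishes, in which case $y_0=0$. Then

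$$
\sum_cu_c=y_0,\qquad |u|\le|y_0|,\qquad |u_c|\le2\mu_c(y).
$$

If $\ell\in c$, it follows that $|u_c|\le2|L_\ell(y)|=2|L_\ell(y-H_\ell a_\ell)|$. Also, $e_0$ is minus the first entry of $y-H_0a_0$. Since $y-H_ka_k=v+\sum_{j\ne k}H_ja_j$, condition (15) holds in every channel. Thus $r_\star=d$.

*Suppose the formula has a satisfying assignment* $s\in\{0,1\}^n$, and suppose some controller is $2d$-containing with bias $\beta$. The vector $\lambda(1,s)$ lies in the range of $H_0$, and in the range of $H_\ell$ for every true literal $\ell$. Each of these channels therefore has an experiment that produces the measurement $\lambda(1,s)$ at time $d+1$. The measurement histories coincide, so the controller applies the same input $\bar u=u(d+1)$ in all of them.

Every clause contains a true literal, so Lemma 2(c) gives $|\bar u_c|\le\beta$ for all $c$. Channel $0$ gives $|\lambda-\sum_c\bar u_c|\le\beta$. These inequalities are incompatible for $\lambda>(m+1)\beta$. By Lemma 2(a), $r_\star=2d+1$.

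Finally, a bound $R$ with $r_\star\le R\le2r_\star$ is at most $2d$ exactly when the formula is unsatisfiable. ∎

**Remark** (Block diagonal $B$ and $C$). Merge $\mathsf S$, $\mathsf U$ and all $\mathsf I_k^0,\mathsf O_k^0$ into one node, and omit the bridges that end there. Then $B$ and $C$ are block diagonal. Assign level $d-h$ to $\mathsf I_k^h$, level $d+h$ to $\mathsf O_k^h$, and level $d$ to the other lines. The proof of Lemma 2 now gives channel length $2d$ and is otherwise unchanged. Thus Theorem 4 and the NP-hardness in Theorem 5(b) hold with the gap $d$ versus $2d$.

## VI. AN EXAMPLE ON THE SQUARE GRID

The factor two needs neither bridges nor large degrees, because the planar grid already has the required distances.

Let $\mathcal G$ be the nearest-neighbor grid on $\{-d,\dots,d\}^2$, where $d\ge1$. Define the staircase $\pi_1(h)=(\lceil h/2\rceil,\lfloor h/2\rfloor)$ for $0\le h\le d$. Let $\pi_2$ and $\pi_3$ be its counterclockwise rotations by $90^\circ$ and $180^\circ$. Place the three channels (16) on the grid, with $\mathsf I_k^h$ at $\pi_k(h)$, $\mathsf O_k^h$ at $-\pi_k(h)$, and $\mathsf S,\mathsf U$ at the origin. Add the auxiliary states as before. Then $B$ and $C$ are block diagonal, and each node has at most eight states.

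**Theorem 6.** On this grid, the controller (17) is $(d+1)$-containing, and no linear controller is $(2d-1)$-containing. Consequently $r_{\rm lin}/r_\star\to2$ as $d\to\infty$.

*Proof.* Replace each grid point $(m_1,m_2)$ by $(m_1+m_2,\,m_1-m_2)$. Graph distance becomes the maximum norm. With $\epsilon_h=h\bmod2$, the staircases become

$$
\pi_1(h)=(h,\epsilon_h),\qquad\pi_2(h)=(\epsilon_h,-h),\qquad\pi_3(h)=(-h,-\epsilon_h).
$$

For $j\ne k$, the distance from $\pi_j(h)$ to $-\pi_k(h')$ is therefore at most $d+1$. Each line has length $d$ and lies within distance $d$ of the origin. The proof of Lemma 2(b) now shows that (17) is $(d+1)$-containing.

The distance from $\pi_k(d)$ to $-\pi_k(d)$ is $2d$. Hence Lemma 2(c) holds for $(2d-1)$-containing controllers, and the second half of the proof of Theorem 4 excludes the linear ones. We obtain $2d\le r_{\rm lin}\le2r_\star+1\le2d+3$ from (12), which gives the limit. ∎

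Two questions remain open. We do not know whether the quadratic dependence on $\gamma$ in (13) is necessary. We have also not determined the complexity of computing $r_\star$ when both the degree and the subsystem dimensions are bounded.
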